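# An Eyring–Kramers Law for the Third-Order Langevin Diffusion with Arbitrarily Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transition time of the third-order Langevin diffusion in a double well when the thermostat friction $\xi$, which is the inverse memory time, may vanish at any speed with the temperature $\varepsilon$. The answer depends on how the coupling $\gamma$ compares with the barrier curvature $\lambda$. In every dimension, the Eyring–Kramers law with the Grote–Hynes prefactor holds uniformly down to $\xi=0$ if and only if $\gamma^2>\lambda$. For $\gamma^2<\lambda$ in dimension one, we prove an explicit turnover formula that is uniform in $\xi$. This gives a rigorous account of the anomaly observed by Straub, Borkovec and Berne. For $\gamma^2=\lambda$ in dimension one, the law breaks down at $\xi\asymp\varepsilon^{1/2}$ for a generic barrier and at $\xi\asymp\varepsilon^{3/4}$ for the symmetric quartic one. In all cases the transition time is asymptotically exponential.

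## 1 Introduction

Langevin diffusions sample the Gibbs law proportional to $e^{-U/\varepsilon}$. Suppose that $U:\mathbb R^d\to\mathbb R$ has two minima $m,s$ separated by a saddle $\sigma$. Let $H_m,H_\sigma$ be the Hessians at $m,\sigma$, and let $-\lambda$ be the negative eigenvalue of $H_\sigma$. An Eyring–Kramers law states that the time $\tau$ needed to go from $m$ to $s$ satisfies

$$\mathbb E\tau=[1+o(1)]\frac{\mathcal E_\varepsilon}{\mu},\qquad \mathcal E_\varepsilon:=2\pi\sqrt{\frac{|\det H_\sigma|}{\det H_m}}\;e^{(U(\sigma)-U(m))/\varepsilon},\tag{1.1}$$

where $\mu$ is the unstable rate of the dynamics at the saddle. For the overdamped diffusion this is proved in [4]. For the underdamped diffusion it is due to Lee, Ramil and Seo [12].

The *third-order Langevin diffusion* [15] is

$$\begin{cases}d\theta_t=p_t\,dt,\\ dp_t=(-\nabla U(\theta_t)+\gamma r_t)\,dt,\\ dr_t=(-\gamma p_t-\xi r_t)\,dt+\sqrt{2\xi\varepsilon}\,dB_t.\end{cases}\tag{1.2}$$

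Wang and Zhu [22] proved (1.1) for it with $\xi=\gamma$ fixed, using the weak capacities of [11]. (Their parameter $L$ is removed by rescaling $U$ and $\varepsilon$.) A spectral counterpart, also for fixed parameters, is in [3]. The rate $\mu=\mu(\xi)$ is the positive root of

$$\mu^2+\frac{\gamma^2\mu}{\mu+\xi}=\lambda.\tag{1.3}$$

Eliminating $r$ turns (1.2) into a generalized Langevin equation with memory kernel $\gamma^2e^{-\xi t}$, and (1.3) is the equation of Grote and Hynes [7]; see also [9]. It is natural to ask how long the memory may be before (1.1) fails. Straub, Borkovec and Berne [19] simulated this model with $\gamma$ fixed and $\xi$ small, and found rates far below the Grote–Hynes prediction. Their observation led to the analysis of Talkner and Braun [20] and to the turnover theory of Pollak, Grabert and Hänggi [17]. That theory multiplies the Grote–Hynes rate by the depopulation factor of Mel'nikov and Meshkov [13]. The importance of the sign of $\gamma^2-\lambda$ was recognized in this literature, which is reviewed in [10].

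Those derivations are formal. To our knowledge, no sharp transition-time asymptotics have been proved when the memory time diverges as the temperature vanishes. As $\xi\to0$ the noise and the friction disappear together, so the constants in standard hypoelliptic estimates degenerate. What remains is a Hamiltonian flow, which for $d\ge2$ need be neither integrable nor ergodic.

**Reduction strategy.** We use a capacity defined by smooth killing rates, in the spirit of [2]. It has three properties.

1. It is a reactive flux [5], so it can be computed by following paths started at the saddle.
2. Divided by $\xi$, it is monotone in $\xi$. This carries lower bounds to arbitrarily long memory.
3. Conserved quantities of the undamped flow give upper bounds.

Properties 2 and 3 are versions of familiar facts about non-reversible generators [1, 6]. The bounds match because the undamped flow conserves, besides the energy, the vector

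$$y=\theta+r/\gamma .$$

**Contributions.** We obtain the following behavior of the effective rate $\mathcal E_\varepsilon/\mathbb E\tau$. The quantities $\Upsilon$, $\delta_\pm$ and $j$ are defined in Subsection 2.3.

| Coupling | Friction | Dimension | Effective rate |
|---|---|---|---|
| $\gamma^2>\lambda$ | $0<\xi\le\xi_0$ | any | $\sim\mu$ |
| $\gamma^2<\lambda$ | $\varepsilon\ll\xi\le\xi_0$ | any | $\sim\mu$ |
| $\gamma^2<\lambda$ | $0<\xi\le\xi_0$ | one | $\sim\mu\,\Upsilon(\delta_-)\Upsilon(\delta_+)/\Upsilon(\delta_-+\delta_+)$ |
| $\gamma^2=\lambda$ | $0<\xi\le\xi_0$ | one | $\asymp\min\{\xi^{1/3},\ \xi\varepsilon^{2/j-1}\}$ |

The first line says that strong coupling removes the turnover altogether, whatever the limiting Hamiltonian flow. The third has the form predicted in [13, 17]. We are not aware of an earlier derivation of the exponents in the fourth. The theorem of [22] is recovered as a special case, with a different proof.

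**Technical novelty relative to fixed friction.** To pass from the capacity to the mean time from a single point, one needs loss of memory inside a well. We prove this uniformly in $\xi$. A coupling gives a small amount of smoothing in unit time, and Nash's inequality accumulates it over $1/\xi$ steps.

**Organization.** Section 2 states the results and introduces the capacity. Section 3 computes it. Section 4 proves the main theorems, Section 5 treats an example, and Section 6 concludes. Appendix A contains the uniform estimates and Appendix B a Wiener–Hopf calculation.

## 2 Setting, Main Results, and Capacity Framework

### 2.1 Assumptions

We normalize $\sigma=0$ and $U(\sigma)=0$. The following hypotheses are implied by those of [22] and are in force throughout.

**Assumption 2.1 (Double well).** The potential $U$ is a smooth Morse function with exactly two local minima $m,s$. The set $\{U<0\}$ has two components $\Omega_m\ni m$ and $\Omega_s\ni s$, whose closures meet exactly at the index-one saddle $\sigma$. The only critical points in $\{U\le0\}$ are $m,s,\sigma$.

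**Assumption 2.2 (Growth).** The potential is bounded below, and $\theta\cdot\nabla U\ge c_0(|\theta|^2+U)$ for some $c_0>0$ and all large $|\theta|$. Moreover, $|\nabla U|^2=o(U\,\theta\cdot\nabla U)$ as $|\theta|\to\infty$.

### 2.2 Notation and Conventions

Fix $\gamma,\xi_0>0$ and let $0<\xi\le\xi_0$. The friction $\xi$ may depend on $\varepsilon$ in any way. Unless a regime is specified, the constants $c,C>0$ and all error terms are uniform in $\xi$. Coordinates are chosen so that $H_\sigma=\operatorname{diag}(-\lambda,\lambda_2,\dots,\lambda_d)$ and $\Omega_s$ lies locally on the side $\theta_1>0$.

Write $z=(\theta,p,r)$, let $Z_t$ solve (1.2), and put

$$H=U(\theta)+\tfrac12|p|^2+\tfrac12|r|^2,\qquad \bar H=H-\min U+1,\qquad \pi(dz)=e^{-H/\varepsilon}dz .$$

The generator is $\mathcal L=\mathcal X+\xi\mathcal S$, where

$$\mathcal X=p\cdot\nabla_\theta+(\gamma r-\nabla U)\cdot\nabla_p-\gamma p\cdot\nabla_r,\qquad \mathcal S=\varepsilon\Delta_r-r\cdot\nabla_r .$$

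In $L^2(\pi)$ the operator $\mathcal X$ is antisymmetric and $\mathcal S$ is symmetric. The unnormalized measure $\pi$ is invariant, and the adjoint process is the image of $Z$ under $p\mapsto-p$. We have $\mathcal XH=0$ and $\mathcal Xy=0$.

For $i\in\{m,s\}$ let $x_i=(i,0,0)$, and let $W_i$ be the component of $\{H<0\}$ containing $x_i$. As in [22], set $A_\varepsilon=B(x_m,\varepsilon)$ and $S_\varepsilon=B(x_s,\varepsilon)$. The hitting time of a set $D$ is $\tau_D$. The *transition time* $\tau$ is $\tau_{S_\varepsilon}$ for the process started at $x_m$.

The cores of the wells are

$$\mathcal C_i(u)=W_i\cap\{H\le U(i)+u\eta\},\qquad \mathcal C_i=\mathcal C_i(1).$$

Here $\eta>0$ is fixed and small. We require $3\eta<\min\{1,|U(m)|,|U(s)|\}$. We also require that, on the $\theta$-projection of $\mathcal C_m(2)$, $U$ agree with a smooth strongly convex potential with bounded Hessian. For $d=1$ we require $\theta y>0$ on both cores.

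Finally, $K_1=\{H\le E_1\}$ and $K_2=\{H\le E_1+1\}$, where $E_1$ is a large constant exceeding all critical values.

### 2.3 Main Results

**Theorem 2.3 (Sharp threshold).** Let $d\ge1$ and $\varepsilon\downarrow0$.

(a) If $\gamma^2>\lambda$, then (1.1) holds uniformly in $\xi\in(0,\xi_0]$.

(b) The law (1.1) also holds if $\xi$ stays bounded away from zero, or if $\gamma^2<\lambda$ and $\xi/\varepsilon\to\infty$.

(c) If $\gamma^2\le\lambda$ and $\xi\le\varepsilon^{3d+2}$, then $\mu\,\mathbb E\tau/\mathcal E_\varepsilon\to\infty$.

For $d=1$, what replaces (1.1) is governed by the potential obtained by freezing $y=0$:

$$V(\theta)=U(\theta)+\tfrac12\gamma^2\theta^2 .$$

If $\gamma^2<\lambda$, let $\theta_-<0<\theta_+$ be the nonzero roots of $V$ closest to the origin, and set

$$I_\pm=2\gamma^2\left|\int_0^{\theta_\pm}\frac{\theta^2\,d\theta}{\sqrt{-2V(\theta)}}\right|,\qquad \Upsilon(\delta)=\exp\Big(-\sum_{n\ge1}\frac1n\operatorname{erfc}\frac{\sqrt{n\delta}}2\Big).$$

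The function $\Upsilon$ is continuous, with $\Upsilon(\infty)=1$ and $\Upsilon(\delta)\sim\delta$ as $\delta\downarrow0$; see Appendix B.

**Theorem 2.4 (Turnover formula).** Let $d=1$, $\gamma^2<\lambda$ and $V'(\theta_\pm)\ne0$. Then, uniformly in $\xi\in(0,\xi_0]$,

$$\mathbb E\tau=[1+o(1)]\,\frac{\mathcal E_\varepsilon}{\mu}\,\frac{\Upsilon(\delta_-+\delta_+)}{\Upsilon(\delta_-)\Upsilon(\delta_+)},\qquad \delta_\pm=\frac{\xi I_\pm}{\varepsilon}.$$

**Theorem 2.5 (Critical coupling).** Let $d=1$ and $\gamma^2=\lambda$. Suppose $V(\theta)\sim b\theta^j$ at the origin, with $j\ge3$, $b\neq0$, and $b>0$ if $j$ is even. Put $\xi_c=\varepsilon^{3/2-3/j}$. Then (1.1) holds if $\xi/\xi_c\to\infty$. Moreover, uniformly in $\xi\in(0,\xi_0]$,

$$\mathbb E\tau\asymp\frac{\mathcal E_\varepsilon}{\min\{\xi^{1/3},\ \xi\varepsilon^{2/j-1}\}} .$$

In particular, (1.1) fails by an unbounded factor if $\xi/\xi_c\to0$.

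**Theorem 2.6 (Exponential law).** For every $d$ and $\gamma$, the variable $\tau/\mathbb E\tau$ converges in law to a standard exponential variable, uniformly in $\xi\in(0,\xi_0]$.

The proofs are completed in Section 4.

### 2.4 Uniform Estimates

Fix smooth functions $k_i:\mathbb R^{3d}\to[0,1]$ that are even in $p$, supported in $\mathcal C_i$, and equal to one on $\mathcal C_i(1/2)$. Let $\zeta_m,\zeta_s$ be the first rings of conditionally independent clocks with rates $\xi k_m(Z_t)$ and $\xi k_s(Z_t)$. Put

$$k=k_m+k_s,\qquad\zeta=\zeta_m\wedge\zeta_s,\qquad T=\lceil\xi^{-1}\varepsilon^{-3d/2-2}\rceil .$$

The next two statements are proved in Appendix A.

**Lemma 2.7 (Corrected energy).** There are $a>0$ and a smooth function $\widetilde H$ such that, on $K_2$,

$$0\le\widetilde H-H\le\min\{\eta/10,\ C\xi|\nabla H|^2\},\qquad \mathcal Le^{a\widetilde H/\varepsilon}\le\xi\Big(C-\frac c\varepsilon|\nabla H|^2\Big)e^{a\widetilde H/\varepsilon}.\tag{2.1}$$

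Let $(D,D')$ be one of $(K_1,K_2)$, $(\mathcal C_i,\mathcal C_i(2))$, $(\mathcal C_i(1/4),\mathcal C_i(1/2))$. From any point of $D$, the probability of leaving $D'$ before time $2T$ is $O(e^{-c/\varepsilon})$.

**Proposition 2.8 (Relaxation).**

(a) For all $z$ and $t$,
$$\mathbb E_z\tau_{A_\varepsilon\cup S_\varepsilon}\le C(T+\bar H(z)/\xi),\qquad\mathbb E_z\bar H(Z_t)^2\le C(\bar H(z)^2+\xi t).$$

(b) Uniformly in $z\in\mathcal C_i$, with probability $1-o(1)$, both $\tau_{B(x_i,\varepsilon)}$ and $\zeta_i$ occur before time $2T$ and before the exit from $\mathcal C_i(2)$.

(c) Stop the process at time $T$ or at its exit from $\mathcal C_m(2)$, whichever comes first. Uniformly over pairs of starting points in $\mathcal C_m$, the laws of the final position are $o(1)$ apart in total variation.

Repeated trials using (a) and (b) give $\sup_{K_2}\mathbb E_z\zeta\le CT$. Define the *committor*

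$$g(z)=\mathbb P_z(\zeta_s<\zeta_m).$$

**Lemma 2.9 (Committor localization).** If $z\in W_i$ and $\widetilde H(z)\le-M\varepsilon$, then
$$|g(z)-\mathbf 1_{\{i=s\}}|\le Ce^{-aM}+o(1).$$

*Proof.* On $W_i\setminus\mathcal C_i$ we have $|\nabla H|^2\ge c|H|$. By (2.1) there is a constant $M_0$ such that $e^{a\widetilde H(Z_t)/\varepsilon}$ is a supermartingale until $Z$ reaches $\mathcal C_i$ or $\{H\ge-M_0\varepsilon\}$. Since $\widetilde H\ge H$, the second set is reached first with probability at most $e^{a(M_0-M)}$. Now apply Proposition 2.8(b). ∎

### 2.5 Capacity Results

Define

$$\operatorname{Cap}=\xi\int k_mg\,d\pi,\qquad \mathfrak K=\frac{(2\pi\varepsilon)^{3d/2}}{2\pi\sqrt{|\det H_\sigma|}},\qquad \bar\mu=\bar\mu(\varepsilon,\xi)=\frac{\operatorname{Cap}}{\mathfrak K}.$$

Section 4 shows that $\mathbb E\tau\sim\mathcal E_\varepsilon/\bar\mu$.

For a fixed $\eta'>0$, call a function $f:\{H<\eta'\}\to[0,1]$ *admissible* if:

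- it is locally Lipschitz with $|\nabla f|\le C/\varepsilon$;
- it equals $0$ on $\mathcal C_m$ and $1$ on $\mathcal C_s$;
- $\mathcal Xf=0$ almost everywhere.

**Proposition 2.10.**

(a) For fixed $\varepsilon$, the ratio $\operatorname{Cap}/\xi$ is nonincreasing in $\xi$.

(b) For admissible $f$,
$$\operatorname{Cap}/\xi\le\varepsilon\int_{\{H<\eta'\}}|\nabla_rf|^2d\pi+O(e^{-c/\varepsilon}).$$

(c) Let $\chi(\theta,r)$ be bounded, of class $C^1$, and $C^2$ in $r$, with these derivatives of polynomial growth. If $\chi=0$ on $\mathcal C_m$ and $\chi=1$ on $\mathcal C_s$, then
$$\operatorname{Cap}=\int g\,(\mathcal X-\xi\mathcal S)\chi\,d\pi .$$

*Proof.* By the Feynman–Kac formula, $(\mathcal L-\xi k)g=-\xi k_s$ in distributions. Hence $g$ is smooth by Hörmander's theorem. Write
$$\langle u,v\rangle_1=\int(\varepsilon\nabla_ru\cdot\nabla_rv+kuv)\,d\pi .$$
For compactly supported Lipschitz $\varphi$,

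$$\xi\Big(\langle g,\varphi\rangle_1-\int k_s\varphi\,d\pi\Big)=\int\varphi\,\mathcal Xg\,d\pi=-\int g\,\mathcal X\varphi\,d\pi.\tag{2.2}$$

Let $\chi_R$ be a smooth cutoff depending only on $H/R$. Then $\mathcal X\chi_R=0$ and $|\nabla_r\chi_R|\le CR^{-1/2}$. The choice $\varphi=\chi_R^2g$ shows that $\nabla_rg\in L^2(\pi)$. Taking $\varphi=\chi_R$ and $\varphi=\chi_Rg$, and letting $R\to\infty$, gives

$$\|g\|_1^2=\int k_sg\,d\pi,\qquad \frac{\operatorname{Cap}}\xi=\int k_s(1-g)\,d\pi=\int k_s\,d\pi-\|g\|_1^2.\tag{2.3}$$

(a) Let $g'$ be the committor for $\xi'<\xi$. Test the equation for $g$ with $\chi_Rg'$ and the equation for $g'$ with $\chi_Rg$, and add. The transport terms cancel, so

$$\xi\|g'\|_1^2+\xi'\|g\|_1^2=(\xi+\xi')\langle g,g'\rangle_1\le\frac{\xi+\xi'}2\big(\|g\|_1^2+\|g'\|_1^2\big).$$

Thus $\|g'\|_1\le\|g\|_1$, and (2.3) gives the claim.

(b) Multiply $f$ by a cutoff function of $H$ that equals one on $\{H\le\eta'/2\}$ and is supported in $\{H<\eta'\}$. Call the product $\varphi$. By (2.2), $\langle g,\varphi\rangle_1=\int k_s\varphi\,d\pi$. With (2.3) this gives

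$$\int\big(\varepsilon|\nabla_r\varphi|^2+k_m\varphi^2+k_s(1-\varphi)^2\big)d\pi-\frac{\operatorname{Cap}}\xi=\|\varphi-g\|_1^2\ge0 .$$

The killing terms vanish, and the cutoff contributes $O(e^{-c/\varepsilon})$.

(c) Take $\varphi=\chi_R(\chi-1)$ in (2.2), integrate by parts in $r$, and let $R\to\infty$. ∎

We record two consequences. The choice $f=\mathbf 1_{W_s}\min\{1,-H/\varepsilon\}$ in (b) gives

$$\operatorname{Cap}\le C\xi/\varepsilon.\tag{2.4}$$

Next, fix a smooth bounded open set $\mathcal O\supset\Omega_s$, disjoint from $\Omega_m$, that agrees with $\{\theta_1>0\}$ near $\sigma$ and satisfies $U>0$ on $\partial\mathcal O\setminus\{\sigma\}$. Let $n$ be its inward normal. Approximating $\mathbf 1_{\mathcal O}(\theta)$ in (c) gives
$$\operatorname{Cap}=\int_{\partial\mathcal O\times\mathbb R^{2d}}(p\cdot n)\,g\,e^{-H/\varepsilon}.$$
Since $0\le g\le1$, Laplace's method yields

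$$\bar\mu=\sqrt{2\pi\lambda}\;\mathbb E\big[P_1\,g(\sqrt\varepsilon\,\mathsf Z)\big]+o(1).\tag{2.5}$$

Here $\mathsf Z=(Q,P,R)$ has independent centered Gaussian coordinates. The vectors $P,R$ are standard, $Q_1=0$, and $Q_i$ has variance $1/\lambda_i$ for $i\ge2$.

## 3 Saddle Capacity Asymptotics

As $\xi\downarrow0$, equation (1.3) gives

$$\mu\sim\frac{\lambda\xi}{\gamma^2-\lambda}\ \ (\gamma^2>\lambda),\qquad \mu\sim(\lambda\xi)^{1/3}\ \ (\gamma^2=\lambda),\qquad \mu\to\mu_0:=\sqrt{\lambda-\gamma^2}\ \ (\gamma^2<\lambda).\tag{3.1}$$

### 3.1 The Single-Passage Regime

**Proposition 3.1.** Suppose that $\xi$ stays bounded away from zero, or that $\gamma^2<\lambda$ and $\xi/\varepsilon\to\infty$. Then $\bar\mu/\mu\to1$.

*Proof.* We may assume that $\xi$ converges. Then $\mu$ has a positive limit.

*Step 1: the linear equation.* Let $\mathsf A$ be the linearized drift at the saddle. Its blocks have characteristic polynomials
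$$t^3+\xi t^2+(\gamma^2+\lambda_i)t+\xi\lambda_i,\qquad \lambda_1:=-\lambda .$$
For $i\ge2$ these are Hurwitz. For $i=1$ the polynomial equals $(t-\mu)(t^2+(\mu+\xi)t+\xi\lambda/\mu)$. So all eigenvalues other than $\mu$ have nonpositive real part.

Put $\kappa=\gamma/(\mu+\xi)$. The linear form $\Lambda=(\lambda/\mu)\theta_1+p_1+\kappa r_1$ is a left eigenvector for $\mu$. The right eigenvector $\mathsf v$ with $\Lambda(\mathsf v)=1$ is a positive multiple of $(1,\mu,-\kappa\mu)$ in the first block. Uniformly along the sequence,
$$e^{t\mathsf A}=e^{\mu t}\,\mathsf v\otimes\Lambda+O(e^{\mu t/2}).$$

Start at $\sqrt\varepsilon\,\mathsf Z$. The linearized solution is

$$Z_t^0=\sqrt\varepsilon\,e^{\mu t}(\Lambda_\infty\mathsf v+\mathcal R_t),\qquad \Lambda_\infty=\Lambda(\mathsf Z)+\kappa\sqrt{2\xi}\int_0^\infty e^{-\mu t}dB_t^1,$$

where $\sup_te^{\mu t/4}|\mathcal R_t|$ is tight. The Gaussian variable $\Lambda_\infty$ has covariance $1$ with $P_1$, and variance $1+\kappa^2+\kappa^2\xi/\mu=\lambda/\mu^2$. Therefore

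$$\mathbb E[P_1;\Lambda_\infty>0]=\frac{\mu}{\sqrt{2\pi\lambda}}.\tag{3.2}$$

*Step 2: commitment to a well.* Let $\varrho=(\varepsilon/\xi)^{1/4}\to0$ and $t_\varepsilon=\mu^{-1}\log(\varrho/\sqrt\varepsilon)$. The variable $D=\sup_t\varepsilon^{-1/2}e^{-\mu t}|Z_t^0|$ is tight. For $t\le t_\varepsilon$, as long as $|Z_t|\le2D\sqrt\varepsilon e^{\mu t}$, Duhamel's formula gives
$$|Z_t-Z_t^0|\le CD^2\varepsilon e^{2\mu t}\le CD^2\varrho\sqrt\varepsilon e^{\mu t}.$$
By continuity, these bounds hold on all of $[0,t_\varepsilon]$ with probability tending to one. Hence, in probability,

$$Z_t=\varrho\,e^{\mu(t-t_\varepsilon)}(\Lambda_\infty\mathsf v+o(1)),\qquad t_\varepsilon-1\le t\le t_\varepsilon .$$

It follows that $(\xi/\varepsilon)\int_0^{t_\varepsilon}|\nabla H|^2dt\ge c\Lambda_\infty^2(\xi/\varepsilon)^{1/2}$ with probability tending to one. Note that $(\xi/\varepsilon)^{1/2}\gg1+\xi t_\varepsilon$.

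By (2.1), the process
$$\exp\Big(\frac{a\widetilde H(Z_t)}\varepsilon-C\xi t+\frac{c\xi}\varepsilon\int_0^t|\nabla H|^2\Big)$$
is a supermartingale inside $K_2$, and its initial value is tight. Thus $\widetilde H(Z_{t_\varepsilon})/\varepsilon\to-\infty$ in probability.

The well containing $Z_{t_\varepsilon}$ is determined by the sign of $\theta_1$, which is the sign of $\Lambda_\infty$. Lemma 2.9, (2.5) and (3.2) complete the proof. ∎

### 3.2 Strong Coupling

When $\gamma^2>\lambda$, the conserved coordinate $y_1$ separates the wells near the saddle.

**Proposition 3.2.** If $\gamma^2>\lambda$ and $\xi\to0$, then $\bar\mu/\mu\to1$.

*Proof.* Fix $\xi_1\in(0,\xi_0]$. Propositions 2.10(a) and 3.1 give $\liminf\bar\mu/\xi\ge\mu(\xi_1)/\xi_1$. Letting $\xi_1\downarrow0$,
$$\liminf\bar\mu/\xi\ge\frac{\lambda}{\gamma^2-\lambda}.$$

For the upper bound, set $\omega^2=\gamma^2\lambda/(\gamma^2-\lambda)$. The quadratic part of $H$ in $(\theta_1,y_1)$ is

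$$\frac{\gamma^2-\lambda}2\theta_1^2-\gamma^2\theta_1y_1+\frac{\gamma^2}2y_1^2=\frac{\gamma^2-\lambda}2\Big(\theta_1-\frac{\gamma^2y_1}{\gamma^2-\lambda}\Big)^2-\frac{\omega^2}2y_1^2 .$$

Let $\mathcal B$ be a small ball around the saddle. The left side shows that $H\ge c|z|^2$ on $\mathcal B\cap\{\theta_1y_1\le0\}$. The right side shows that $H+\omega^2y_1^2$ has a nondegenerate minimum over $\mathcal B$ at the origin. Its Hessian in the variables $z$ has determinant $|\det H_\sigma|$.

For small $\eta'$ and $b>0$, we therefore have $\theta_1y_1>0$ and $|y_1|>b$ on $\partial\mathcal B\cap\{H\le\eta'\}$. We may also assume $\{H\le\eta',\ \theta\in\partial\mathcal O\}\subset\mathcal B$.

Let $\phi$ be the distribution function of the density proportional to $e^{-\omega^2t^2/2\varepsilon}\mathbf 1_{|t|\le b}$. Set $f=\phi(y_1)$ in $\mathcal B$ and $f=\mathbf 1_{\mathcal O}(\theta)$ elsewhere. This function is admissible, and Laplace's method gives

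$$\varepsilon\int|\nabla_rf|^2d\pi\sim\frac\varepsilon{\gamma^2}\,\frac{\omega^2}{2\pi\varepsilon}\,\frac{(2\pi\varepsilon)^{3d/2}}{\sqrt{|\det H_\sigma|}}=\frac{\lambda}{\gamma^2-\lambda}\,\mathfrak K .$$

Apply Proposition 2.10(b) and (3.1). ∎

### 3.3 Weak Coupling

Assume the hypotheses of Theorem 2.4. For small $y$, the function $\theta\mapsto U(\theta)+\frac{\gamma^2}2(y-\theta)^2$ has a nondegenerate local maximum at a point $\sigma(y)$ near the origin. Call its height $w(y)$. Then

$$\sigma'(0)=-\gamma^2/\mu_0^2,\qquad w'(y)=\gamma^2(y-\sigma(y)),\qquad w''(0)=\gamma^2\lambda/\mu_0^2 .$$

Put $x=\theta-\sigma(y)$ and $E=H-w(y)$, so that $\mathcal XE=0$ and $\partial_rE=-\gamma x$. At $y=0$, $E=0$, the undamped flow has two homoclinic loops. Along them $\gamma^2\int x^2dt=I_\pm$.

The limiting object is a Markov chain. Given $\delta_\pm>0$, let $\mathsf e(u)=\mathsf e_0-u+\sqrt2\beta_u$, with $\beta$ a Brownian motion. Starting from $u_0=0$ and a sign $\varsigma_0$, set

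$$u_{n+1}=u_n+\delta_{\varsigma_n},\qquad \varsigma_{n+1}=\begin{cases}-\varsigma_n,&\mathsf e(u_{n+1})>0,\\ \varsigma_n,&\text{otherwise.}\end{cases}\tag{3.3}$$

Since $\mathsf e(u)\to-\infty$, the sign is eventually constant. Let $\Gamma_{\varsigma_0}(\mathsf e_0)$ be the probability that its final value is $+$. Appendix B proves

$$\int_0^\infty e^{-v}\big(\Gamma_+(v)-\Gamma_-(v)\big)dv=\frac{\Upsilon(\delta_-)\Upsilon(\delta_+)}{\Upsilon(\delta_-+\delta_+)}=:\Upsilon_2(\delta_-,\delta_+).\tag{3.4}$$

**Proposition 3.3.** If $\xi/\varepsilon\to\alpha\in(0,\infty)$, then $\bar\mu\to\mu_0\Upsilon_2(\alpha I_-,\alpha I_+)$.

*Proof.* Start at $\sqrt\varepsilon(0,P,R)$, where $(P,R)$ is fixed and
$$\mathsf e_0:=\frac{P^2}2-\frac{\gamma^2R^2}{2\mu_0^2}\ne0 .$$

*Step 1: the energy.* We have $dy=\xi(\theta-y)dt+\gamma^{-1}\sqrt{2\xi\varepsilon}\,dB$. With probability tending to one, the process stays in $K_2$ and $|y_t-y_0|\le\varepsilon^{3/4}$ for all $t\le\log^2\varepsilon$. Itô's formula gives

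$$dE=-\gamma^2\xi x^2dt-\gamma\sqrt{2\xi\varepsilon}\,x\,dB+O\big(\xi(|y|+\varepsilon)\big)dt .$$

By the Dambis–Dubins–Schwarz theorem there is a Brownian motion $\beta$ such that, uniformly on this time interval,

$$E_t/\varepsilon=\mathsf e(u(t))+o(1),\qquad u(t)=\frac{\gamma^2\xi}\varepsilon\int_0^tx^2\,dt'.\tag{3.5}$$

*Step 2: a visit to the strip $|\theta|<\varrho$.* Fix small $\varrho,b>0$. In the strip,

$$E=\tfrac12p^2-\tfrac12\mu_0^2x^2(1+O(\varrho)),\qquad \dot p=\mu_0^2x(1+O(\varrho)).$$

While $E\ge b\varepsilon$, we have $|\dot\theta|=|p|\ge c(|x|+\sqrt{b\varepsilon})$. So $p$ keeps its sign, and
$$\int x^2dt\le C\varrho\int|\dot\theta|\,dt\le C\varrho^2 .$$
Since $x=\theta-\sigma(y_0)+O(\varepsilon^{3/4})$, this stage lasts at most $O(|\log\varepsilon|)$.

While $E\le-b\varepsilon$, we have $|x|\ge c(|p|+\sqrt{b\varepsilon})$. So $x$ keeps its sign, $p$ is monotone, $|p|\le C\varrho$, and
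$$\int x^2dt\le C\varrho\int|\dot p|\,dt\le C\varrho^2 .$$
This stage also lasts at most $O(|\log\varepsilon|)$.

The constants in the bounds $C\varrho^2$ do not depend on $b$. If $E\ge b\varepsilon$ throughout the visit, the path leaves on the side $\operatorname{sgn}p$. If $E\le-b\varepsilon$ throughout, it leaves on the side $\operatorname{sgn}x$.

*Step 3: the loops.* Suppose the path leaves the strip on the side $\pm$ with $E=O(\varepsilon)$. By continuous dependence it follows the corresponding homoclinic loop and returns in bounded time. Meanwhile $u(t)$ increases by $\alpha I_\pm+O(\varrho^2)+o(1)$.

Run (3.3) with the Brownian motion of (3.5) and with $\delta_\pm=\alpha I_\pm$. Take $\varsigma_0=\operatorname{sgn}P$ if $\mathsf e_0>0$ and $\varsigma_0=\operatorname{sgn}R$ otherwise. Fix $n$, and choose first $b$ and then $\varrho$ small. With probability close to one, for every $l\le n$:

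- $|\mathsf e(u_l)|\ge3b$;
- $\mathsf e$ varies by less than $b$ within distance $C(n+1)\varrho^2$ of $u_l$.

On this event we argue by induction on $l$. The $l$-th visit starts with $u(t)=u_l+O(l\varrho^2)+o(1)$. Until $|E|$ falls to $b\varepsilon$, Step 2 allows $u(t)$ to increase only by $C\varrho^2$. By (3.5), such a fall therefore cannot occur during the visit. Hence the path leaves on the side $\varsigma_l$. The total time is $O(|\log\varepsilon|)$, so Step 1 applies throughout.

At the end of visit $n$ we have $\widetilde H/\varepsilon=\mathsf e(u_n)+O(1)$, with an error independent of $n$. Let $n\to\infty$. Lemma 2.9 gives
$$g(\sqrt\varepsilon(0,P,R))\to\Gamma_{\varsigma_0}(\mathsf e_0).$$

*Step 4: the flux.* Insert this limit in (2.5). On $\{\mathsf e_0<0\}$ the limit is even in $P$ and contributes nothing. On $\{\mathsf e_0>0\}$ use $P\,dP=d\mathsf e_0$ and $(P^2+R^2)/2=\mathsf e_0+\lambda R^2/(2\mu_0^2)$. We obtain

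$$\bar\mu\to\frac{\sqrt{2\pi\lambda}}{2\pi}\int_{\mathbb R}e^{-\lambda R^2/2\mu_0^2}dR\int_0^\infty e^{-v}(\Gamma_+-\Gamma_-)\,dv .$$

By (3.4) this is the claim. ∎

**Proposition 3.4.** If $\xi/\varepsilon\to0$, then $\displaystyle\bar\mu\sim\mu_0\frac\xi\varepsilon\,\frac{I_-I_+}{I_-+I_+}$.

*Proof.* Compare with the friction $\alpha\varepsilon$. Propositions 2.10(a) and 3.3 give
$$\liminf\varepsilon\bar\mu/\xi\ge\mu_0\Upsilon_2(\alpha I_-,\alpha I_+)/\alpha .$$
Letting $\alpha\downarrow0$ proves the lower bound.

For the upper bound, let $J$ be an open interval slightly larger than $[\theta_-,\theta_+]$. For small $b>0$, the set
$$\mathcal N=\{|y|<b,\ |E|<b,\ \theta\in J\}$$
is invariant under $\mathcal X$ and misses the cores. Each of its slices with fixed $y$ and fixed $E<0$ consists of two closed orbits.

Extend $\sigma(y)$ by constants outside $[-b,b]$, and put $\iota=\mathbf 1_{\{x>0\}}$. Let $\chi_1(y,E)$ be a cutoff supported in $(-b,b)^2$ and equal to one near the origin. For $q\in[0,1]$ define

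$$f=\iota+(q-\iota)\,\mathbf 1_{\mathcal N}\,\chi_1(y,E)\,e^{\min(E,0)/\varepsilon}.$$

For small $\eta'$, the set $\{x=0,\ H<\eta'\}$ lies in $\mathcal N\cap\{E\ge0,\ H<\eta'\}$, and there $f=q$. Hence $f$ is admissible.

On $\mathcal N\cap\{E<0\}$, the exponential weight in $|\partial_rf|^2e^{-H/\varepsilon}$ is $e^{(E-w(y))/\varepsilon}$. Derivatives of $\chi_1$ therefore contribute exponentially little. The main term on the side $\pm$ is

$$\frac{(q-\iota)^2}{\varepsilon}\int\gamma\,e^{-w(y)/\varepsilon}\int_{E<0}\chi_1^2\,e^{E/\varepsilon}\Big(\gamma^2\oint x^2dt\Big)dE\,dy .$$

The bracket tends to $I_\pm$ as $(y,E)\to0$, by the estimates in Steps 2 and 3 above. Laplace's method gives

$$\varepsilon\int|\partial_rf|^2d\pi\sim\frac{\mu_0\mathfrak K}\varepsilon\big(q^2I_-+(1-q)^2I_+\big).$$

Take $q=I_+/(I_-+I_+)$ and apply Proposition 2.10(b). ∎

### 3.4 Critical Coupling

Assume the hypotheses of Theorem 2.5. Now
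$$H=\tfrac12p^2+V(\theta)-\lambda\theta y+\tfrac\lambda2y^2 .$$

**Proposition 3.5.** If $\xi\to0$ and $\xi/\xi_c\to\infty$, then $\bar\mu/\mu\to1$.

*Proof.* Put $\omega=(\lambda\xi)^{1/3}$ and $\nu=\varepsilon^{j/2-1}\omega^{-j}$, so that $\nu\to0$. Measure time in units of $1/\omega$ and write

$$\theta=\sqrt\varepsilon\,Q/\omega,\qquad p=\sqrt\varepsilon P,\qquad y=\sqrt\varepsilon\,\omega Y/\lambda .$$

On bounded sets, the rescaled coefficients converge to those of

$$dQ=P\,dt,\qquad dP=Y\,dt,\qquad dY=Q\,dt+\sqrt2\,dB .$$

Both $H/\varepsilon$ and $\widetilde H/\varepsilon$ converge there to $H_0=\frac12P^2-QY$.

In the limit, $\Lambda=Q+P+Y$ solves $d\Lambda=\Lambda\,dt+\sqrt2\,dB$, and the other two modes are stable. Hence $e^{-t}(Q,P,Y)\to\frac13\Lambda_\infty(1,1,1)$, where $\Lambda_\infty$ is Gaussian with mean $\Lambda_0$ and variance one. In particular $H_0\to-\infty$. Apply Lemma 2.9 at a large fixed rescaled time. It gives $g\to\Phi(Q+P+Y)$ pointwise, where $\Phi$ is the standard normal distribution function.

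Choose $N$ with $V\ge-N|\theta|^j$ on $\mathbb R$. Let $\chi_0$ be a smooth step from $0$ to $1$ on $[-1,1]$. Apply Proposition 2.10(c) with
$$\chi=\chi_0\big(Q+Y+N\nu Q|Q|^{j-2}\big).$$
On the support of $\nabla\chi$,
$$H/\varepsilon\ge\tfrac12P^2+Q^2-|Q|,\qquad |Y|\le C(1+|Q|^{j-1}).$$
So dominated convergence applies. Since $dz=\varepsilon^{3/2}\lambda^{-1/2}dQ\,dP\,dY$ and $\mathfrak K=\varepsilon^{3/2}\sqrt{2\pi/\lambda}$, we obtain

$$\frac{\bar\mu}\omega\to\frac1{\sqrt{2\pi}}\int\Phi(\Lambda)\,\big(P\partial_Q-Q\partial_Y-\partial_Y^2\big)\chi_0(Q+Y)\;e^{-H_0}.$$

Integrate by parts in $P$ and in $Y$, and use $2H_0+\Lambda^2=(P+Q)^2+(P+Y)^2$. The right side becomes

$$\frac1\pi\int\chi_0'(Q+Y)\,e^{-(P+Q)^2/2-(P+Y)^2/2}\,dQ\,dP\,dY=1 .$$

Finally, $\mu\sim\omega$ by (3.1). ∎

**Proposition 3.6.** For all $\xi\in(0,\xi_0]$, we have $\bar\mu\le C\xi\varepsilon^{2/j-1}$.

*Proof.* By (2.3) the capacity is symmetric in the two wells. After a reflection we may thus assume $b>0$. Choose a small $\theta_0$ such that $|V|\le2b|\theta|^j$ on $[-\theta_0,\theta_0]$ and $V\ge b\theta^j/2$ on $[0,\theta_0]$. Fix $\kappa>0$ with $2b\kappa^{j-1}\le\lambda/2$.

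For $y>0$ put $\varrho=y^{1/(j-1)}$. Then

$$H\ge\tfrac\lambda2|\theta|y\qquad\text{when }-\min\{\kappa\varrho,\theta_0\}\le\theta\le0.\tag{3.6}$$

Define
$$E=H-\tfrac\lambda2\kappa\varrho^j,\qquad \mathcal T=\{|\theta|\le\theta_0,\ y>0,\ \theta>-\kappa\varrho,\ E<0\}.$$
On $\mathcal T\cap\{H<\eta'\}$ we have $|\theta|+|\partial_rE|\le C\varrho$ and $|p|^2+|E|\le C\varrho^j$. By (3.6), $E\ge0$ on $\{\theta=-\kappa\varrho\}$. Therefore $f=\mathbf 1_{\mathcal T}\min\{1,-E/\varepsilon\}$ is locally Lipschitz in the strip $|\theta|\le\theta_0$, and $\mathcal Xf=0$.

Take $\eta'$ small. At $\theta=\theta_0$, the inequality $H<\eta'$ forces $y\ge c\theta_0^{j-1}$, so $f=1$. At $\theta=-\theta_0$, (3.6) shows that $\mathcal T$ misses $\{H<\eta'\}$, so $f=0$. Thus $f$ extends by constants to an admissible function.

On the support of $\nabla f$ we have $H\ge c\varrho^j-\varepsilon$. Hence

$$\varepsilon\int|\partial_rf|^2d\pi\le\frac C\varepsilon\int_0^\infty\varrho^{2}\,\varrho^{1+j/2}\,e^{-c\varrho^j/\varepsilon}\,\varrho^{j-2}d\varrho\le C\varepsilon^{1/2+2/j}.$$

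Apply Proposition 2.10(b) and divide by $\mathfrak K\asymp\varepsilon^{3/2}$. ∎

## 4 Well Asymptotics and Proofs of the Main Theorems

### 4.1 From the Capacity to the Mean Transition Time

**Proposition 4.1.** For every $d$ and $\gamma$, uniformly in $\xi\in(0,\xi_0]$ and $z\in\mathcal C_m$,
$$\mathbb E_z\tau_{S_\varepsilon}=[1+o(1)]\,\mathcal E_\varepsilon/\bar\mu .$$

*Proof.* Put $u_1(z)=\mathbb E_z\zeta_s$, $u_2(z)=\mathbb E_z\tau_{S_\varepsilon}$, and $M=\sup_{K_2}(u_1+u_2)$. The system is controllable, since any smooth curve $\theta$ determines $p$, $r$ and the control. The support theorem and Proposition 2.8(a) therefore give $M<\infty$ for each $\varepsilon,\xi$.

*Step 1: the hitting identity.* Let $h^*(\theta,p,r)=1-g(\theta,-p,r)$. It solves

$$(\xi k_s-\mathcal L^*)h^*=\xi k_m(1-h^*),\qquad\text{equivalently}\qquad(\xi k-\mathcal L^*)h^*=\xi k_m .$$

Apply the Feynman–Kac formula and duality to each form. For any Borel set $D$,

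$$\int h^*d\pi=\operatorname{Cap}\int u_1\,d\nu_m,\qquad \int_Dh^*d\pi=\xi\int k_m(z)\,\mathbb E_z\Big[\int_0^\zeta\mathbf 1_D(Z_t)dt\Big]\pi(dz).\tag{4.1}$$

Here $\nu_m=\xi k_m(1-h^*)\pi/\operatorname{Cap}$ is a probability measure on $\mathcal C_m$.

*Step 2: the mass.* Let $D_i=W_i\cap\{H\le-\eta\}$. By Lemma 2.9, $g\to0$ on $D_m$ and $g\to1$ on $D_s$, uniformly. In particular, $\mathbb P_z(\tau_{D_s}<\zeta)\le2g(z)$. The second identity in (4.1), together with (2.4), gives
$$\int_{D_s}h^*d\pi\le CT\operatorname{Cap}\le\varepsilon^{-C}.$$
Also $\pi(H>-\eta)\le Ce^{\eta/\varepsilon}$. Hence $\int h^*d\pi\sim\pi(D_m)$. By Laplace's method and (4.1),

$$\int u_1\,d\nu_m\sim\frac{(2\pi\varepsilon)^{3d/2}e^{-U(m)/\varepsilon}}{\sqrt{\det H_m}\;\operatorname{Cap}}=\frac{\mathcal E_\varepsilon}{\bar\mu}.$$

By (2.4) this is at least $e^{c/\varepsilon}/\xi$. So $T=o(M)$.

*Step 3: flatness.* We combine the strong Markov property with Proposition 2.8.

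By part (b), $u_1+u_2=o(M)$ on $\mathcal C_s$. The process lies in $\mathcal C_s$ at both times $\zeta_s$ and $\tau_{S_\varepsilon}$, so $|u_1-u_2|=o(M)$ everywhere.

By part (c), each $u_l$ oscillates by $o(M)$ on $\mathcal C_m$.

By part (a),
$$\sup_{K_2}u_l\le CT+\sup_{\mathcal C_m\cup\mathcal C_s}u_l\le u_2(x_m)+o(M).$$

Thus $M\le(2+o(1))u_2(x_m)$, and $u_2\sim\int u_1\,d\nu_m$ uniformly on $\mathcal C_m$. ∎

### 4.2 Proofs of the Main Theorems

By Proposition 4.1, the first three theorems are statements about $\bar\mu$. Uniform statements may be checked along sequences $(\varepsilon,\xi)$, passing to subsequences as needed.

*Proof of Theorem 2.3.* Parts (a) and (b) follow from Propositions 3.1 and 3.2. In case (c), (3.1) gives $\mu\ge c\xi^{1/3}$, and (2.4) gives $\bar\mu\le C\xi\varepsilon^{-3d/2-1}$. Hence
$$\bar\mu/\mu\le C\xi^{2/3}\varepsilon^{-3d/2-1}\to0 .\qquad∎$$

*Proof of Theorem 2.4.* Suppose $\xi/\varepsilon\to\alpha\in[0,\infty]$. Use Proposition 3.4 if $\alpha=0$, Proposition 3.3 if $0<\alpha<\infty$, and Proposition 3.1 if $\alpha=\infty$. By the stated limits of $\Upsilon$, each case gives $\bar\mu\sim\mu\Upsilon_2(\delta_-,\delta_+)$. ∎

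*Proof of Theorem 2.5.* The first assertion follows from Propositions 3.1 and 3.5. It implies that there is a constant $K$ such that $\bar\mu\asymp\xi^{1/3}$ for $\xi\ge K\xi_c$ and small $\varepsilon$. For $\xi\le K\xi_c$, Proposition 2.10(a) gives
$$\bar\mu\ge c\,\xi\,\xi_c^{-2/3}=c\,\xi\,\varepsilon^{2/j-1}.$$
Proposition 3.6 is the matching upper bound. ∎

*Proof of Theorem 2.6.* Put
$$\bar\tau=\mathbb E\tau,\qquad F(v)=\mathbb P(\tau>v\bar\tau),\qquad \phi(v)=\mathbb E(\tau/\bar\tau-v)^+ .$$
Then $\phi(v)=1-\int_0^vF$. Fix $v$, and let $\tau'$ be the first entrance into $A_\varepsilon\cup S_\varepsilon$ after time $t=v\bar\tau$. Proposition 2.8(a) gives
$$\mathbb E(\tau'-t)\le CT+C\xi^{-1}(1+\xi t)^{1/2}=o(\bar\tau).$$

By the strong Markov property and Proposition 4.1, $\phi(v)=\mathbb P(\tau>\tau')+o(1)$. Hence, for every $v'>v$,
$$F(v')-o(1)\le\phi(v)\le F(v)+o(1).$$
Every subsequential limit of $F$ therefore satisfies $F(v)=1-\int_0^vF$ almost everywhere. So it equals $e^{-v}$. ∎

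## 5 An Explicit Illustration

Take the potential simulated in [22], which up to a constant is $U=\frac14(\theta^2-1)^2$. Then $\lambda=1$ and $\mathcal E_\varepsilon=\sqrt2\,\pi e^{1/(4\varepsilon)}$.

For $\gamma<1$ the loops are $\theta(t)=\pm\sqrt2\mu_0\operatorname{sech}(\mu_0t)$. Theorem 2.4 reads

$$\mathbb E\tau\sim\frac{\mathcal E_\varepsilon}\mu\,\frac{\Upsilon(2\delta)}{\Upsilon(\delta)^2},\qquad \delta=4\gamma^2\sqrt{1-\gamma^2}\;\frac\xi\varepsilon .$$

When $\xi\ll\varepsilon$, the three regimes give three different powers of the temperature:

$$\frac{\xi\,\mathbb E\tau}{\mathcal E_\varepsilon}\ \begin{cases}\sim\dfrac{\varepsilon}{2\gamma^2(1-\gamma^2)},&\gamma<1,\\[2mm] \asymp\sqrt\varepsilon,&\gamma=1,\\[1mm] \sim\gamma^2-1,&\gamma>1.\end{cases}$$

With such a weak thermostat, the fastest fixed coupling is $\gamma^2=1/2$. The Grote–Hynes rate alone would suggest taking $\gamma$ as small as possible. The value $\gamma=1$ used in [22] is exactly critical.

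## 6 Conclusion

The cubic equation (1.3) gives the correct prefactor for arbitrarily long memory precisely when $\gamma^2>\lambda$. In that case a conserved quantity of the undamped flow separates the wells at the saddle. In dimension one we also found the exact correction for $\gamma^2<\lambda$ and the critical exponents for $\gamma^2=\lambda$.

Two questions remain open. For $\xi\lesssim\xi_c$, Theorem 2.5 determines the mean time only up to constant factors. For $d\ge2$ and $\gamma^2\le\lambda$, we prove that (1.1) fails for long memory, but we do not identify what replaces it.

## Appendix A. Estimates Uniform in the Memory Time

### A.1 Lyapunov Functions

*Proof of Lemma 2.7.* We use a hypocoercive correction in the manner of [21]. Let
$$G=|r+bp|^2+b^2|p+\nabla U|^2 .$$
On $K_2$,

$$\mathcal XG\le-2b\gamma|p|^2-2b^2|\nabla U|^2+Cb^2\big(|p|^2+|p||\nabla U|\big)+C|r||\nabla H|,$$

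and $\mathcal SG\le2d\varepsilon+C|r||\nabla H|$. For small $b$, Young's inequality gives
$$\mathcal LG\le C\varepsilon+C|r|^2-c|\nabla H|^2 .$$

Since $\mathcal LH=\xi(d\varepsilon-|r|^2)$, the function $\widetilde H=H+b'\xi G$ with $b'>0$ small satisfies
$$\mathcal L\widetilde H\le\xi(C\varepsilon-c|\nabla H|^2),\qquad|\nabla_r\widetilde H|\le C|\nabla H| .$$
This gives (2.1) for small $a$.

For each pair $(D,D')$, the closure of $D'\setminus D$ contains no critical point. Hence $\mathcal Le^{a\widetilde H/\varepsilon}\le C\xi\sup_De^{a\widetilde H/\varepsilon}$ on $D'$. Also $\inf_{\partial D'}\widetilde H\ge\sup_D\widetilde H+\eta/10$. Dynkin's formula bounds the exit probability by $(1+C\xi T)e^{-a\eta/(10\varepsilon)}$. ∎

At infinity we use the growth condition introduced for this purpose in [11]. Let $G_0=\gamma^{-1}p\cdot r+\frac12\theta\cdot p$. Then $|G_0|\le C\bar H$, $\mathcal SG_0=-\gamma^{-1}p\cdot r$, and

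$$\mathcal XG_0=-\tfrac12|p|^2-\tfrac12\theta\cdot\nabla U+|r|^2+\tfrac\gamma2\theta\cdot r-\gamma^{-1}\nabla U\cdot r .$$

Use $\gamma^{-1}|\nabla U||r|\le\bar H|r|^2+C|\nabla U|^2/\bar H$. Assumption 2.2 then gives
$$\mathcal LG_0\le C+C\bar H|r|^2-c\bar H .$$
Moreover, $\mathcal L\bar H^2\le\xi\bar H(C\varepsilon-2|r|^2)$. For a large constant $N$ and small $\varepsilon$, the function $F_0=N\bar H^2+\xi G_0$ thus satisfies
$$F_0\asymp\bar H^2,\qquad \mathcal LF_0\le\xi(C-c\bar H).$$

If $E_1$ is large, then $\mathcal L\sqrt{F_0}\le-c\xi$ outside $K_1$. Consequently the process does not explode, and

$$\mathbb E_z\tau_{K_1}\le C\bar H(z)/\xi,\qquad\mathbb E_z\bar H(Z_t)^2\le C(\bar H(z)^2+\xi t).\tag{A.1}$$

### A.2 Uniform Smoothing

The next lemma combines coupling by change of measure, as in [8], with the method of Nash [16].

**Lemma A.1.** Replace $U$ by a smooth potential with bounded Hessian. Let $\mathsf P$ be the time-one transition operator, and put $n_0=\lceil1/\xi\rceil+1$. For bounded measurable $f$,

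$$\mathsf Pf^2-(\mathsf Pf)^2\ge c\xi\varepsilon|\nabla\mathsf Pf|^2,\qquad\|\mathsf P^{n_0}f\|_\infty\le C\varepsilon^{-3d/4}\|f\|_{L^2(dz)}.\tag{A.2}$$

*Proof.* *Step 1: coupling.* Start $Z$ at $z$. Start $Z'$ at $z'$, with the same noise and an extra drift $v_t$ in the $r$-equation. The differences $(\Delta_1,\Delta_2,\Delta_3)=(\theta'-\theta,\ p'-p,\ \gamma(r'-r))$ satisfy
$$\dot\Delta_1=\Delta_2,\qquad \dot\Delta_2=\Delta_3+O(|\Delta_1|).$$

Put $w_l=\Delta_l/(1-t)^{4-l}$, and choose $v$ so that $\dot\Delta_3=-\sum_lc_lw_l$. In the time $t'=-\log(1-t)$,

$$w_1'=3w_1+w_2,\qquad w_2'=2w_2+w_3+O(e^{-2t'}|w_1|),\qquad w_3'=w_3-\textstyle\sum_lc_lw_l .$$

By pole placement, the constants $c_l$ can be chosen to make the linear part stable. Grönwall's inequality gives $|w|+|v|\le C|z-z'|$, and hence $Z_1'=Z_1$.

By Girsanov's theorem, $\mathsf Pf(z')=\mathbb E_z[\mathcal Df(Z_1)]$, where
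$$\mathbb E\mathcal D=1,\qquad \mathbb E\mathcal D^2\le\exp\big(C|z-z'|^2/(\xi\varepsilon)\big).$$
Thus $|\mathsf Pf(z')-\mathsf Pf(z)|^2\le\operatorname{Var}(\mathcal D)\operatorname{Var}_zf(Z_1)$. Letting $z'\to z$ proves the first inequality.

The drift has divergence $-d\xi$, so $\int\mathsf Pf^2dz=e^{d\xi}\int f^2dz$. Average the bound $(\mathsf Pf(z'))^2\le\mathbb E\mathcal D^2\,\mathsf Pf^2(z)$ over $|z-z'|\le\sqrt{\xi\varepsilon}$. This gives

$$\|\mathsf P\|^2_{L^2(dz)\to L^\infty}\le C(\xi\varepsilon)^{-3d/2}.\tag{A.3}$$

*Step 2: iteration.* The Lebesgue adjoint of $\mathsf P$ is $e^{d\xi}\widetilde{\mathsf P}$, where $\widetilde{\mathsf P}$ belongs to the diffusion with the opposite drift. Step 1 applies to that diffusion as well, and $\int\widetilde{\mathsf P}f\,dz=e^{-d\xi}\int f\,dz$.

Let $\rho$ be a bounded probability density and $a_n=\|\widetilde{\mathsf P}^n\rho\|_{L^2(dz)}^2$. Put $\vartheta=2/(3d)$. Integrate the first inequality of (A.2), for $\widetilde{\mathsf P}$, and use Nash's inequality $\|u\|_{L^2}^{2+2\vartheta}\le C\|\nabla u\|_{L^2}^2\|u\|_{L^1}^{2\vartheta}$. We obtain

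$$a_n\ge a_{n+1}\big(1+c\xi\varepsilon\,a_{n+1}^{\vartheta}\big).$$

By (A.3) and duality, $\xi\varepsilon a_n^\vartheta\le C$ for $n\ge1$. Hence $a_{n+1}^{-\vartheta}-a_n^{-\vartheta}\ge c\xi\varepsilon$, and so $a_{n_0}\le C\varepsilon^{-3d/2}$. Since $e^{d\xi n_0}\le C$, duality gives the second inequality. ∎

### A.3 Proof of Proposition 2.8

*Step 1: a cutoff potential.* Choose a large $R$ such that $|\theta|<R$ on $K_2$. Replace $U$ by
$$U\big(\psi_1(|\theta|)\theta/|\theta|\big)+\psi_2(|\theta|),$$
with $\psi_1,\psi_2$ smooth. The function $\psi_1$ is nondecreasing, equals the identity up to $R+1$, and is eventually constant. The function $\psi_2$ vanishes up to $R$, has positive derivative afterwards, and is eventually quadratic.

The new potential has bounded Hessian and the same critical points. The process is unchanged until it leaves $K_2$. In Steps 2 and 3, $H$ and $\pi$ refer to the new potential, and $\|\cdot\|$ is the norm of $L^2(\pi)$.

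*Step 2: a Hardy inequality.* This is a variant of the Lyapunov argument in [14]. Choose a smooth symmetric matrix field $\mathsf M$ with $c\le\mathsf M\le\frac12$, constant at infinity. Arrange that $\operatorname{tr}(\mathsf M\nabla^2H)<0$ at each critical point other than $x_m,x_s$. This is possible because the Hessian there has a negative eigenvalue.

Put $\mathsf Y=\mathsf M\nabla H$. For bounded Lipschitz $u$, integration by parts and Young's inequality give

$$\int u^2\Big(\frac{\mathsf Y\cdot\nabla H-|\mathsf Y|^2}\varepsilon-\operatorname{div}\mathsf Y\Big)d\pi\le\varepsilon\|\nabla u\|^2 .$$

We have $\mathsf Y\cdot\nabla H-|\mathsf Y|^2\ge c|\nabla H|^2$. So the bracket is bounded below, and it is at least $c$ outside the balls $B(x_i,C\sqrt\varepsilon)$. On each of these balls the density of $\pi$ is comparable to a constant, and we apply the Poincaré inequality there. With $D=A_\varepsilon\cup S_\varepsilon$, the result is

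$$\varepsilon\|\nabla u\|^2+\|\mathbf 1_Du\|^2\ge c\,\varepsilon^{3d/2}\|u\|^2.\tag{A.4}$$

*Step 3: hitting the small balls.* Let $\mathsf Q=\mathbf 1_{D^c}\mathsf P$. By (A.2) and (A.4),

$$\|f\|^2\ge\|\mathsf Qf\|^2+\|\mathbf 1_D\mathsf Pf\|^2+c\xi\varepsilon\|\nabla\mathsf Pf\|^2\ge(1+c\xi\varepsilon^{3d/2})\|\mathsf Qf\|^2 .$$

Hence $\|\mathsf Q^{T-n_0}1\|\le e^{-c/\varepsilon^2}$. For $z\in K_1$, split $f$ into its parts on $K_2$ and off $K_2$. By (A.2) and Lemma 2.7,

$$|\mathsf P^{n_0}f(z)|\le e^{C/\varepsilon}\|f\|+o(1)\|f\|_\infty.\tag{A.5}$$

Therefore
$$\mathbb P_z(\tau_D>T)\le\mathsf P^{n_0}\mathsf Q^{T-n_0}1(z)=o(1),\qquad z\in K_1 .$$
By Lemma 2.7, with probability $1-o(1)$ the original process also hits $D$ by time $T$ and before leaving $K_2$. After a failed attempt it returns to $K_1$ in mean time at most $C/\xi$, by (A.1). Repeated trials and (A.1) prove (a).

Started in $\mathcal C_i$, the process stays in $\mathcal C_i(2)$ up to time $2T$ with probability $1-o(1)$. The ball it hits is then $B(x_i,\varepsilon)$. From there it stays in $\mathcal C_i(1/2)$ for a further time $T$, again with probability $1-o(1)$. On that set the clock has rate $\xi$, and $\xi T\to\infty$. This proves (b).

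*Step 4: mixing in the well.* Now replace $U$ by the strongly convex extension fixed in Subsection 2.2. Its Gibbs measure satisfies the Poincaré inequality $\varepsilon\|\nabla u\|^2\ge c\|u-\bar u\|^2$, where $\bar u$ is the mean. By (A.2),
$$\|\mathsf P^{T-n_0}f-\bar f\|\le e^{-c/\varepsilon^2}\|f\|_\infty .$$
The bound (A.5) holds for $z\in\mathcal C_m$, with the same proof. Hence $|\mathsf P^Tf-\bar f|=o(1)\|f\|_\infty$ on $\mathcal C_m$. Up to time $T$, this process agrees with the original one and stays in $\mathcal C_m(2)$, with probability $1-o(1)$. This proves (c). ∎

## Appendix B. The Depopulation Factor

We prove (3.4). The calculation is the Wiener–Hopf argument of [13], written with Spitzer's factorization [18].

Let $\mathsf K_\pm f(v)=\mathbb Ef(v+N_\pm)$, where $N_\pm$ is Gaussian with mean $-\delta_\pm$ and variance $2\delta_\pm$. Put
$$D=\Gamma_+-\Gamma_-,\qquad D^+=D\mathbf 1_{v>0},\qquad D^-=D\mathbf 1_{v\le0}-1 .$$
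One step of (3.3) gives $(1-\mathsf K_\pm)\Gamma_\pm=\mp\mathsf K_\pm D^+$. Eliminating $\Gamma_\pm$,

$$(1-\mathsf K_+)(1-\mathsf K_-)D^-+(1-\mathsf K_+\mathsf K_-)D^+=0.\tag{B.1}$$

Since $e^{\mathsf e(u)}$ is a martingale, $|D(v)-1|\le2e^v$ for $v\le0$. Write $\hat f(q)=\int e^{-qv}f(v)dv$. Then $\hat D^+$ is analytic for $\operatorname{Re}q>0$. Moreover,
$$\hat D^-(q)=\int_{-\infty}^0e^{-qv}(D-1)\,dv-\frac1q$$
extends meromorphically from the strip $0<\operatorname{Re}q<1$ to $\operatorname{Re}q<1$. In the strip, $\mathsf K_\pm$ acts as multiplication by $e^{\delta_\pm q(q-1)}$, which has modulus less than one.

Let $\Sigma_n$ be Gaussian with mean $-n\delta$ and variance $2n\delta$, and define

$$\phi_\delta(q)=\exp\Big(-\sum_{n\ge1}\frac1n\mathbb E[e^{q\Sigma_n};\Sigma_n<0]\Big).$$

This function is analytic and nonzero for $\operatorname{Re}q>0$. Both it and its reciprocal are bounded for $\operatorname{Re}q\ge\frac12$. The density $\rho$ of $\Sigma_n$ satisfies $\rho(-v)=e^v\rho(v)$. Consequently,
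$$\phi_\delta(q)\phi_\delta(1-q)=1-e^{\delta q(q-1)},\qquad \phi_\delta(1)^2=\Upsilon(\delta).$$

With $\psi=\phi_{\delta_-}\phi_{\delta_+}/\phi_{\delta_-+\delta_+}$, equation (B.1) becomes
$$\hat D^+(q)/\psi(q)=-\psi(1-q)\hat D^-(q).$$
The two sides define a single meromorphic function on $\mathbb C$. Its only pole is at $0$, is simple, and has residue $\psi(1)$. It is bounded away from the pole and tends to zero as $q\to+\infty$. By Liouville's theorem it equals $\psi(1)/q$. Thus $\hat D^+(1)=\psi(1)^2$, which is (3.4).

Finally, let $\mathsf m$ be the probability measure $dx/(\pi(x^2+\frac14))$ on $(0,\infty)$. We have
$$\operatorname{erfc}(\sqrt t/2)=\int e^{-t(x^2+1/4)}d\mathsf m,\qquad \int\log(x^2+\tfrac14)\,d\mathsf m=0 .$$
Therefore
$$\log\Upsilon(\delta)=\int\log\big(1-e^{-\delta(x^2+1/4)}\big)\,d\mathsf m .$$
Dominated convergence gives continuity, $\Upsilon(\infty)=1$, and $\Upsilon(\delta)\sim\delta$ as $\delta\downarrow0$. ∎
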